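# Short Odd Cycles Are the Only Obstacle to PAC Stability in Large Sparse Random Coalition Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees of PAC stability in hedonic games restrict the preferences, or require the feasible coalitions to have a special structure such as acyclicity. We show that almost every large sparse system of coalitions needs no such restriction. Let $O(n)$ feasible coalitions on $n$ players be drawn at random, with any $t$ given memberships present with probability at most $(O(1)/n)^t$. An adversary sees the system, and then chooses both the preferences and the distribution of deviations. For every fixed $\varepsilon>0$, with high probability, the worst-case optimal blocking probability is within $\varepsilon$ of an explicit sum over short odd cycles. The expected number of these cycles is bounded, so forbidding a few coalitions makes every game nearly stable under every distribution. A learner attains the bound, up to a further $\varepsilon$, from $O(n/\varepsilon^2)$ ordinal samples. It is not computationally efficient, and we relate this to a known barrier for independent sets in random graphs.

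## 1 Introduction

In a hedonic game, players rank the coalitions they may join, and a designer looks for a partition that no coalition wants to leave. Sliwinski and Zick [18] proposed learning such a partition from data. The designer observes coalitions drawn from an unknown distribution $\mathcal D$, and seeks a partition that a fresh draw is unlikely to block. They showed that several standard classes of games cannot be *PAC stabilized*, and asked whether structural restrictions could help. Each of their counterexamples puts all the probability on a cycle of five coalitions.

Excluding every odd cycle restores stability, but this is a severe requirement. Once each player has a few opportunities to cooperate, a typical system is full of long odd cycles. Preferences can then form feedback loops that run through most of the population. We study the following question:

> *In a typical system of feasible coalitions, is there any obstacle to PAC stability other than a short odd cycle?*

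### 1.1 Our Contributions

For large sparse random systems the answer is no (Theorem 3.1). Fix the sparsity parameter and $\varepsilon>0$. With high probability, the following quantity determines the worst-case error to within $\varepsilon$, for all distributions $\mathcal D$ at once:
$$\sum_{C\text{ a short odd cycle}}\ \min_{S\in C}\mathcal D(S).$$
The model includes uniform random hypergraphs, bounded-degree configuration models and block models. Only the system is random. Preferences are arbitrary and may depend on it.

| Feasible coalitions | Preferences | Distribution | Error from samples |
|---|---|---|---|
| All [18] | Top responsive, informative | Any | $\varepsilon$ |
| All [8] | $\mathcal W$-games | Bounded | $\varepsilon$ |
| Connected in a forest [11] | Any | Any | $\varepsilon$ |
| Sparse random, $n$ large (this paper) | Any | Any | Cycle term $+\,2\varepsilon$ |

Table 1: Some positive results on PAC stabilization. The cycle term is unavoidable even with full information.

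The main step concerns systems of bounded degree. We show that the fraction of them admitting *some* robustly unstable preference profile is smaller than $e^{-Cn}$ for every constant $C$. The proof rounds a Brouwer fixed point by a second moment argument, which we make robust to conditioning on any event of exponentially small probability.

### 1.2 Related Work

The closest work is by Igarashi, Sliwinski and Zick [11]. When the feasible coalitions are the connected sets of a graph, they show that the class of all games is PAC stabilizable exactly when the graph is a forest. Our model of feasibility is different, and neither result contains the other. Jha and Zick [12] reduce PAC stabilization to finding a partition consistent with the sample. Fioravanti et al. [8, 9] treat particular preference classes under uniform or bounded distributions.

For coalitions of size two, Tan's stable partitions [19] already attribute instability to disjoint odd cycles. For larger coalitions, Scarf's lemma [17, 1] in general gives only a fractional outcome. Exact stability can fail even for random preferences [7]. We know of no earlier result giving nearly stable partitions for all preferences on sparse random hypergraphs, even for triples under the uniform distribution.

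Our proof builds on several existing ideas. The entropy functional is the Bethe entropy, related to Bowen's invariant [6]. Backhausz, Bordenave and Szegedy [4] compare it across couplings to realize a *fixed* process on a random graph. Combining second moments with concentration goes back at least to Frieze [10]. Our correlation estimate is a case of Witsenhausen's tensorization [20]. Matchings in regular pairs are counted in [2], and conditioning to approach a product measure is standard (see [3]). The new parts are the entropy inequality for hedonic games and the argument that lets preferences depend on the system.

## 2 Preliminaries

### 2.1 Hedonic Games on a Coalition System

Let $N=\{1,\dots,n\}$. A *coalition system* is a list $\mathcal S=(S_1,\dots,S_m)$ of subsets of $N$. The *feasible* coalitions are the nonempty $S_j$ and the singletons. In a game on $\mathcal S$, each player $i$ has an arbitrary weak order $\succeq_i$ on the feasible coalitions containing her. Partitions and distributions use only feasible coalitions. A coalition $S$ *blocks* $\pi$ if $S\succ_i\pi(i)$ for all $i\in S$. Put
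$$\operatorname{err}(\mathcal S,\mathcal D)=\max_{\succeq}\ \min_\pi\ \Pr_{S\sim\mathcal D}[S\text{ blocks }\pi].$$

The *incidence graph* $\Gamma$ joins $i\in N$ to $j\in[m]$ when $i\in S_j$. For $J\subseteq[m]$, let $\Gamma_J$ be the subgraph induced by $J$ and its neighbors. The *length* of a cycle of $\Gamma$ is its number of coalitions, and the cycle is *odd* if this number is odd. Let $\mathcal C_\ell$ be the set of odd cycles of length at most $\ell$, and put
$$\operatorname{odd}_\ell(\mathcal D)=\sum_{C\in\mathcal C_\ell}\min_{j\in C}\mathcal D(S_j).$$

Suppose that each player strictly ranks her neighbors in $J$. A *packing* is a set $Q\subseteq J$ of pairwise disjoint coalitions. It *covers* $j\in J$ if $j\in Q$, or if some member of $S_j$ ranks an element of $Q$ above $j$. Otherwise $j$ is *exposed*. Empty sets can be added to any packing, so we ignore them.

**Theorem 2.1** ([17, 1, 5])**.** *If $\Gamma_J$ has no odd cycle, then for all rankings some packing covers $J$.*

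Indeed, Scarf's lemma gives a vertex $x$ of the fractional packing polytope such that each $j$ has a member $i$ with $\sum_{j'\succeq_i j}x_{j'}=1$. Without odd cycles the incidence matrix is balanced, so $x$ is integral.

### 2.2 Sparse Random Systems

Let $L\ge1$. A random system is *$L$-sparse* if $m\le Ln$ and
$$\Pr[i\in S_j\text{ for all }(i,j)\in I]\le (L/n)^{|I|}\qquad\text{for every }I\subseteq N\times[m].$$
One example is $cn$ independent uniform $k$-sets, with $L=\max(c,k)$. Another is independent memberships with arbitrary probabilities at most $L/n$. Configuration models with degrees between $1$ and a constant also qualify. "With high probability" (whp) means with probability tending to $1$ as $n\to\infty$, all other parameters being fixed.

### 2.3 Tools

We write $H$ for entropy, $\mathrm{KL}$ for relative entropy and $\|\cdot\|$ for the $\ell_1$ norm. Logarithms are natural.

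**Theorem 2.2** (Marton [15])**.** *A product law $\mu$ on $\Omega^r$ and any law $\mu'$ on $\Omega^r$ can be coupled at expected Hamming distance at most $\sqrt{r\,\mathrm{KL}(\mu'\|\mu)}$.*

Let $w$ be an $M\times M$ matrix with entries in $[0,\Lambda]$. A set $X$ of rows and a set $Y$ of columns form a *$(\rho,d)$-regular* pair if, for all $X'\subseteq X$ and $Y'\subseteq Y$, the entries in $X'\times Y'$ sum to $d|X'||Y'|\pm\rho|X||Y|$.

**Theorem 2.3** (Szemerédi's regularity lemma, weighted form; see [13, 14])**.** *For all $\Lambda,\rho,k_0$ there is $k$ such that the following holds for large $M$. Given a partition of the rows and of the columns into at most $k_0$ parts, there are at most $k$ disjoint cells, each inside a part and of size at least $M/k$, such that all but $\rho M^2$ entries lie in $(\rho,d)$-regular pairs of cells. Here $d$ is the mean entry of the pair.*

Regularity passes to random subsets. Independent uniform subsets of a $(\rho,d)$-regular pair, with sizes tending to infinity, are whp $(O_\Lambda(\rho^{1/4}),d)$-regular. To see this, put $W=w-d$. Its normalized cut norm and its four-cycle density $t(W)$ satisfy $\|W\|_\square^4\le t(W)\le4\Lambda^3\|W\|_\square$ [14]. The four-cycle density of the random submatrix concentrates around $t(W)$ by Chebyshev's inequality.

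## 3 PAC Stability in Sparse Random Systems

The learner sees sampled coalitions, and each player's ranking of those that contain her. It does not need to know $\mathcal S$.

**Algorithm 1** Stabilizing a game from ordinal samples

```
1: Discard each sampled coalition that some member ranks strictly
   below her own sampled singleton.
2: Let J be the distinct remaining coalitions of size at least 2.
   Weight them by empirical frequency, and break ranking ties.
3: Find a packing Q in J of minimum exposed weight.
4: Return Q, with all other players as singletons.
```

**Theorem 3.1.** *Fix $L\ge1$ and $\varepsilon\in(0,1)$, and let $\ell=\lceil6/\varepsilon\rceil$. An $L$-sparse random system whp satisfies the following for all distributions $\mathcal D$ simultaneously.*

1. *$\operatorname{odd}_\ell(\mathcal D)\le\operatorname{err}(\mathcal S,\mathcal D)\le\operatorname{odd}_\ell(\mathcal D)+\varepsilon$.*
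2. *For every game on $\mathcal S$ and every $\delta>0$, given $O((Ln+\log\frac1\delta)/\varepsilon^2)$ samples, Algorithm 1 returns with probability at least $1-\delta$ a partition whose blocking probability is at most $\operatorname{odd}_\ell(\mathcal D)+2\varepsilon$.*

The expected number of cycles of length $k$ is at most $n^km^k(L/n)^{2k}\le L^{3k}$. Hence $\mathbb E|\mathcal C_\ell|$ is bounded independently of $n$. The cycle term vanishes if one coalition on each of these cycles is forbidden. It also tends to zero whp if $\max_S\mathcal D(S)$ does.

We deduce Theorem 3.1 from the next result, which is proved in Section 4.

**Theorem 3.2.** *Fix $L,\Delta$ and $\varepsilon>0$. For large $n$, an $L$-sparse random system has the following property with probability at least $1-e^{-n}$. For every $J$ such that $\Gamma_J$ has maximum degree at most $\Delta$, and for all rankings, some packing in $J$ leaves at most $\varepsilon n$ elements of $J$ exposed.*

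### 3.1 Arbitrary Weights

We use two properties of $\Gamma$.

**(a)** *There is $\theta_0>0$ such that whp every set of $s\le\theta_0n$ vertices spans at most $(1+\frac1{9\ell})s$ edges.*

For $t=\lfloor(1+\frac1{9\ell})s\rfloor+1$ and small $\theta_0$, the probability of a violation of size $s$ is at most
$$\binom{n+m}{s}\binom{s^2}{t}(L/n)^t\le\big(O_L(1)\,(s/n)^{1/(9\ell)}\big)^s.$$
These bounds sum to $o(1)$.

**(b)** *For each $\theta>0$ there is $\theta'>0$ such that whp every set of at most $\theta'n$ vertices meets at most $\theta n$ edges.*

Here the union bound is $2^{n+m}(eL^2\theta'/\theta)^{\theta n}$, which is $o(1)$ for small $\theta'$. In particular, $\Gamma$ whp has $O(n)$ edges.

**Proposition 3.3.** *In the setting of Theorem 3.1, the following holds whp. For every $J$, all rankings and all weights $w_j\ge0$ of total at most $1$, some packing in $J$ has exposed weight at most $\varepsilon+\sum_{C\in\mathcal C_\ell,\ C\subseteq\Gamma_J}\min_{j\in C}w_j$.*

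*Proof.* Using (b) twice at each step, choose $\theta_0>\theta_1>\dots>\theta_\ell$ so that any set of at most $\theta_{k+1}n$ vertices has at most $\theta_kn/\ell$ vertices within distance two. Choose $\Delta$ so that the set $Y$ of vertices of degree above $\Delta$ has size at most $\theta_\ell n$. Assume (a), and the conclusion of Theorem 3.2 with error $\theta_\ell/\ell$.

For some $k<\ell$, the coalitions with $1/(\theta_kn)<w_j\le1/(\theta_{k+1}n)$ have total weight at most $1/\ell$. Give them up. Call the coalitions below this range *light*, and let $X$ be the set of those above it. Then $|X|\le\theta_{k+1}n$.

*Light coalitions.* Give up those within distance two of $X\cup Y$, which weigh at most $2/\ell$. The others form a system of degree at most $\Delta$ and share no player with $X$. Theorem 3.2 packs them with exposed weight at most $1/\ell$.

*Heavy coalitions.* The graph $\Gamma_X$ has at most $\theta_0n$ vertices. We claim that $X$ can be split into $\ell$ groups so that deleting any one group leaves at most one cycle in each component.

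We argue by induction on induced subgraphs. A vertex of degree at most one, or a component that is a cycle, can be removed and later restored with any assignment. Otherwise, the edges decompose into *threads*. These are possibly closed paths whose ends have degree at least three and whose interior vertices have degree two. If there are $s$ vertices, (a) bounds the number of threads by
$$\tfrac12\sum_{\deg v\ge3}\deg v\le\tfrac32\sum_v(\deg v-2)\le \frac{s}{3\ell}.$$
There are at least $s$ edges, so some thread has at least $3\ell$ edges and thus at least $\ell$ interior coalitions. Remove its interior, apply induction, and use all $\ell$ groups on that interior. Deleting any group breaks the thread, which proves the claim.

Delete the lightest group, at cost at most $1/\ell$. The remaining cycles are disjoint. Delete the lightest coalition of each odd one. Those of length above $\ell$ cost at most $1/\ell$ in total, and the others cost at most the sum in the statement. Theorem 2.1 covers what remains of $X$.

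The union of the two packings is a packing. The losses other than the sum total at most $6/\ell\le\varepsilon$. □

*Proof of Theorem 3.1.* By (a), no set of at most $4\ell+1$ vertices spans more edges than vertices. So the cycles in $\mathcal C_\ell$ are disjoint. Moreover, two coalitions on these cycles meet only if they are consecutive on one cycle, and then only in the connecting player.

For the lower bound, orient each cycle. A connecting player ranks the next coalition first and the previous one second. All other members of a cycle coalition rank it first. A cycle coalition then blocks unless it or its successor is formed. Consecutive coalitions cannot both form, so each odd cycle contains a blocking coalition.

For the upper bounds, let $\widehat{\mathcal D}$ be the empirical distribution and $\pi$ the output of Algorithm 1. If $\{i\}$ was sampled, then $\pi(i)\succeq_i\{i\}$. Hence sampled singletons and discarded coalitions do not block, and neither do covered coalitions. By Proposition 3.3, the blocking probability under $\widehat{\mathcal D}$ is at most $\operatorname{odd}_\ell(\widehat{\mathcal D})+\varepsilon$. Running this argument on $\mathcal D$ itself proves part 1.

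The support of $\mathcal D$ has size at most $n+m$. The stated sample size therefore gives $\|\widehat{\mathcal D}-\mathcal D\|\le\varepsilon/2$ with probability at least $1-\delta$. Passing from $\widehat{\mathcal D}$ to $\mathcal D$ then changes each of the blocking probability and $\operatorname{odd}_\ell$ by at most $\varepsilon/2$. This proves part 2. □

### 3.2 A Computational Barrier

Take $m$ vertices and $n=dm$ arcs with independent uniform endpoints. Regard the arcs as players, and let $S_j$ be the set of arcs at vertex $j$. Each arc prefers its head to its tail. This system is $2d$-sparse, and its packings are the independent sets, ignoring loops. By Proposition 3.3, whp some packing leaves at most $m/d$ vertices exposed.

**Proposition 3.4.** *Fix $\nu\in(0,1)$ and a sufficiently large $d$. Whp every such packing has size at least $(1-\nu)m\log d/d$.*

*Proof.* A smaller one extends to a set of exactly $\lfloor(1-\nu)m\log d/d\rfloor$ vertices, such that at most $m/d$ outside vertices have no arc into it. For a fixed set of this size, an outside vertex has no such arc with probability $(1+o(1))d^{\nu-1}$. These are empty-bin events, so they are negatively associated. By Chernoff's bound, at most $m/d$ of them occur with probability at most $\exp(-md^{\nu-1}/10)$. There are only $\exp(O(m\log^2d/d))$ sets. □

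The independence number of this graph is $(1+o_d(1))m\log d/d$ [10]. So a polynomial-time approximation of step 3, to every fixed additive error, would find nearly maximum independent sets in sparse random graphs. Greedy algorithms reach asymptotically half the maximum, and local algorithms provably do no better [16].

## 4 Covering Almost All Coalitions

Throughout this section, $\Delta$ and $\eta\in(0,1/4)$ are fixed, and implicit constants may depend on them.

### 4.1 A Fixed Point and Its Local Laws

A *template* of size $M$ has $M$ *seats*, grouped into coalition nodes, and $M$ *slots*, grouped into player nodes. Seats and slots are called *ports*. Each node has an ordered list of between $1$ and $\Delta$ ports. For a player, the order is her ranking, best first. Let $V$ be the set of nodes.

A *wiring* is a matching between seats and slots, and its pairs are *wires*. Unmatched ports are *free*. A wiring with no free port is *full*. A bounded-degree system with rankings is thus described by a template and a full wiring.

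Given a full wiring, Brouwer's theorem provides numbers $x_j\in[0,1]$, one for each coalition, with
$$x_j=(1-\eta)\prod_{e\text{ at }j}\max(a_e,0).$$
Here $a_e$ is one minus the sum of $x_{j'}$ over the coalitions wired to earlier slots of the player of $e$. (Scarf's fractional solution satisfies this equation with $\eta=0$ and a minimum in place of the product.)

Along a player's list, $x_j\le(1-\eta)a_e$ inductively, so $a_e\ge\eta^\Delta$ for all $e$. Round the $x_j$ down to a fine grid that depends only on $\eta$ and $\Delta$, and recompute the $a_e$. Then $x_j=(1-\eta_j)\prod_{e\text{ at }j}a_e$ with $\eta_j\in[\eta,2\eta]$. Give both ends of a wire $e$ at $j$ the *color* $(a_e,x_j)$.

We now forget the wiring. A *colored template* gives each port a color $(a,x)$ from this finite grid, with $0<x\le(1-\eta)a$ and $a\le1$, subject to two conditions:

- The colors $(a_i,x_i)$ of a player satisfy $a_1=1$ and $a_{i+1}=a_i-x_i$.
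- The seats of a coalition $v$ share one value $x$, and $x=(1-\eta_v)\prod_i a_i$ with $\eta_v\in[\eta,2\eta]$.

A wiring is *proper* if it joins only equal colors. We have shown that every full wiring is proper for some coloring.

A *configuration* $s$ gives each port a state in $\{0,1,2\}$. State $0$ means that the player has something better. State $1$ means that she is available but the coalition does not form. State $2$ means that it forms. Write $y=\mathbf 1[\text{state}\ne0]$. Each node $v$ has a law $P_v$ for its state vector $s_v$:

- A player reads her slots in order, and $y_i=1$ exactly when no earlier slot has state $2$. In that case slot $i$ gets state $2$ with probability $x_i/a_i$, and state $1$ otherwise.
- A coalition draws independent bits $y_i$ of means $a_i$, and an independent coin of mean $1-\eta_v$. If all of these equal $1$, every seat gets state $2$. Otherwise seat $i$ gets state $y_i$.

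On both sides, a port of color $(a,x)$ has law $p=(1-a,\,a-x,\,x)$. A coalition is in state $(1,\dots,1)$ with probability at most $2\eta$.

A node is *illegal* if $P_v(s_v)=0$. A wire is *broken* if its ends have different states. A proper full wiring is *$\varepsilon$-solvable* if some configuration has at most $\varepsilon M$ illegal nodes, at most $\varepsilon M$ broken wires, and at most $(2\eta+\varepsilon)M$ coalitions in state $(1,\dots,1)$.

**Theorem 4.1.** *For all $\varepsilon,C>0$ and large $M$, every colored template of size $M$ has at most $e^{-CM}M!$ proper full wirings that are not $\varepsilon$-solvable.*

*Proof of Theorem 3.2 from Theorem 4.1.* Take a configuration witnessing $\varepsilon'$-solvability. Let $Q$ consist of the coalitions in state $(2,\dots,2)$ whose wires are unbroken and whose members are legal. A legal player has at most one slot in state $2$, so $Q$ is a packing.

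Consider a coalition with no illegal node or broken wire within distance three, and not in state $(1,\dots,1)$. Either it is in $Q$, or it has a seat in state $0$. In the second case, that player has an earlier slot in state $2$, whose coalition is in $Q$. So at most $2\eta M+O_\Delta(\varepsilon'M)$ coalitions are exposed. Since $M\le\Delta n$, this is at most $\varepsilon n$ for small $\eta$ and $\varepsilon'$.

If $M\le\varepsilon n$, there is nothing to prove. Otherwise there are at most $(\Delta+1)^{n+m}$ degree sequences for $\Gamma_J$, and $e^{O(M)}$ colorings for each. A wiring that describes a system specifies $M$ memberships, which are present with probability at most $(L/n)^M$. Since $M!(L/n)^M\le(L\Delta)^M$, a union bound with large $C$ finishes the proof. □

To prove Theorem 4.1, we build a wiring in rounds while keeping a large and uncorrelated family of configurations. The target entropy of this family, for a proper wiring $F$, is
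$$\Phi(F)=\sum_{v\in V}H(P_v)-\sum_{e\in F}H(p_e).$$

### 4.2 Two Copies of the Local Laws

The next lemma is the only place where the second moment argument uses the form of $P_v$.

Split a proper wiring $F$ into monochromatic classes. Let each node $v$ carry a law $R_v$ on pairs of state vectors, with marginals $R_v^1,R_v^2$. Each port inherits a law on pairs of states. Assume that for every class $c$, the average of these laws over its seats equals the average over its slots, and call this average $R_c$. Define
$$\operatorname{gap}=2\Phi(F)-\sum_vH(R_v)+\sum_c|c|H(R_c).$$

**Lemma 4.2.** *For every $\varepsilon>0$ there is $\zeta>0$, independent of $M$ and of the number of classes, with the following property. Suppose that $\sum_v(\|R_v^1-P_v\|+\|R_v^2-P_v\|)\le\zeta M$. Then $\operatorname{gap}\ge-\varepsilon M$. If also $\operatorname{gap}\le\zeta M$, then $\sum_v\|R_v-P_v\otimes P_v\|\le\varepsilon M$.*

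*Proof.* In this proof, $o(M)$ is $M$ times a quantity that tends to zero with $\zeta$, uniformly.

Replace each $R_v$ by an exact coupling of $P_v$ with itself, at total distance $O(\zeta M)$. The seat average $R_c^-$ and the slot average $R_c^+$ are now couplings of $p_c$ with itself. They satisfy $\sum_c|c|\,\|R_c^\pm-R_c\|=o(M)$. All alphabets are bounded, so the entropy sums change by $o(M)$.

*An identity.* At a port, write $Z$ for the pair of states and $Y=(y,y')$ for the pair of availability bits. Define $R_v^*$ by running two independent copies of the process for $P_v$, with the following change at each wired port of class $c$:

- At a seat, draw $Y$ from its law under $R_c^-$.
- At a slot, draw $Z$ from $R_c^+(\cdot\mid Y)$, whenever this conditional law is defined.

The density of $R_v^*$ with respect to $P_v\otimes P_v$ is a product over the wired ports of $v$. A seat contributes $R_c^-(Y)/p_c^{\otimes2}(Y)$, and a slot contributes $R_c^+(Z\mid Y)/p_c^{\otimes2}(Z\mid Y)$. Take logarithms, integrate against $R_v$ and sum over $v$. Class $c$ contributes
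$$|c|\left(\mathbb E_{R_c^-}\log\frac{R_c^-(Y)}{p_c^{\otimes2}(Y)}+\mathbb E_{R_c^+}\log\frac{R_c^+(Z\mid Y)}{p_c^{\otimes2}(Z\mid Y)}\right).$$
By the chain rule and continuity, these terms sum to $\sum_c|c|(2H(p_c)-H(R_c))+o(M)$. Also $\mathrm{KL}(R_v\|P_v\otimes P_v)=2H(P_v)-H(R_v)$. Hence
$$\operatorname{gap}=\sum_v\mathrm{KL}(R_v\|R_v^*)+o(M).$$
This proves the first claim. If $\operatorname{gap}\le\zeta M$, Pinsker's inequality gives
$$\sum_v\|R_v-R_v^*\|=o(M).\tag{1}$$

*Correlations contract.* For two bits with the same mean, consider their correlation coefficient, taken to be $0$ if they are constant. Complementing both bits preserves it.

Take independent pairs with means $a_i$ and correlations $\rho_i$. The product of the first bits and the product of the second bits have covariance
$$\prod_i\big(a_i^2+\rho_ia_i(1-a_i)\big)-\prod_ia_i^2.$$
Their variance is the same expression with every $\rho_i=1$. Expanding shows that their correlation is at most $\max_i|\rho_i|$ in absolute value. Multiplying the two products by independent coins of mean $1-\eta_v$ scales the covariance by $(1-\eta_v)^2$, and the variance by at least $1-\eta_v$. So it scales the correlation by at most $1-\eta$.

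For a class $c$ of color $(a,x)$, let $\Pi_c(\alpha,\beta)$ be the law of $(y(1+z),\,y'(1+z'))$. Here the bits $(y,y')$ have means $a$ and correlation $\alpha$. Independently of them, the bits $(z,z')$ have means $x/a$ and correlation $\beta$. This law is affine in $\beta$.

Let $\alpha_c$ be the correlation of $Y$ under $R_c^-$. At seat $i$ of a coalition $v$, take $z$ to be the product of the coin and the other availability bits. Under $R_v^*$, a seat $i$ of class $c$ then has law $\Pi_c(\alpha_c,\beta_i)$, where
$$|\beta_i|\le(1-\eta)\max_{c'\text{ at }v}|\alpha_{c'}|.\tag{2}$$
Let $\beta_c$ be the average of $\beta_i$ over the seats of $c$. By (1),
$$\sum_c|c|\,\|R_c^\pm-\Pi_c(\alpha_c,\beta_c)\|=o(M).\tag{3}$$

For a player $v$, define $R_v^{**}$ from independent pairs $(z_i,z_i')$ of means $x_i/a_i$. Their correlation is $\beta_c$ at a slot of class $c$, and $0$ at a free slot. In each copy the states are $y_i(1+z_i)$, where $y_i=\prod_{i'<i}(1-z_{i'})$.

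Couple $R_v^*$ and $R_v^{**}$ slot by slot. Their distance is at most the sum, over wired slots, of the $R_v^*$-expected distance between the two transition laws given $Y$. By (1), we may take these expectations under $R_v$ at total cost $o(M)$. Class $c$ then contributes at most $2|c|\,\|R_c^+-\Pi_c(\alpha_c,\beta_c)\|$. By (3), the distances $\|R_v-R_v^{**}\|$ sum to $o(M)$ over all players.

Under $R_v^{**}$, the correlation $\alpha_i$ of $Y$ at slot $i$ satisfies
$$|\alpha_i|\le\max_{c'\text{ at }v}|\beta_{c'}|.\tag{4}$$
There are finitely many colors, so correlation is a Lipschitz affine function of the coupling. Hence $\alpha_c$ equals the average of $\alpha_i$ over the slots of $c$, up to errors whose $|c|$-weighted sum is $o(M)$.

For $t\ge0$, put $\varphi(t)=\sum_c|c|(|\alpha_c|-t)^+$ and $\psi(t)=\sum_c|c|(|\beta_c|-t)^+$. Convexity, (2) and (4) give
$$\psi((1-\eta)t)\le\Delta\varphi(t),\qquad\varphi(t)\le\Delta\psi(t)+o(M).$$
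Since $\varphi(1)=0$, both functions are $o(M)$ at $(1-\eta)^k$ for each fixed $k$. Therefore $\varphi(0)+\psi(0)=o(M)$. It follows that the laws $R_v^*$ of the coalitions and $R_v^{**}$ of the players are at total distance $o(M)$ from $P_v\otimes P_v$. The same then holds for $R_v$. □

### 4.3 Regular Labelings

Our wirings are not uniformly random, so we need a replacement for first moment bounds.

An *$F$-labeling* $\sigma$ labels the ports so that both ends of every wire of $F$ agree. We also say that $F$ *respects* $\sigma$. The *type* of a node is its side, together with the sequence of labels on its ports. Put
$$h_F(\sigma)=|V|\,H(\text{type of a uniform node})-|F|\,H(\text{label of a uniform wire of }F).$$
Let $q=\lceil\log M\rceil$. For a full wiring $G$, proper or not, define
$$\Psi(G)=\sum_{F\subseteq G}\ \sum_{\sigma}e^{-h_F(\sigma)},$$
where $\sigma$ ranges over the $F$-labelings with values in $[q]$. For any wiring $F$, let $\Psi(F)$ be the average of $\Psi(G)$ over all full $G\supseteq F$.

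**Lemma 4.3.** *For large $M$, $\Psi(\emptyset)\le e^M$. Moreover, for all $C,k,\zeta>0$ there is $K$ such that the following holds for large $M$. If $\Psi(F)\le e^{CM}$, then every $F$-labeling $\tau_0$ with $k$ values is refined by an $F$-labeling $\tau$ with at most $K$ values such that*
$$\sum_\sigma e^{h_F(\tau)-h_F(\tau,\sigma)}\le e^{\zeta M}.\tag{5}$$
*The sum is over all $F$-labelings with values in $\{0,1,2\}^2$.*

*Proof.* Let $G$ be uniform. Fix the set $A$ of seats of $F$, in one of $2^M$ ways, and condition on its image under $G$. A given $\sigma$ is respected with probability at most $(M+1)^qe^{-|A|H(\sigma|_A)}$, where $H(\sigma|_A)$ is the empirical entropy on $A$. This cancels the wire term of $e^{-h_F(\sigma)}$.

Each empirical law of node types arises from at most $e^{|V|H(\text{type})}$ labelings. There are at most $(2M+1)^{2\Delta q^\Delta}=e^{o(M)}$ such laws. So $\Psi(\emptyset)\le2^Me^{o(M)}\le e^M$.

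Now suppose that (5) fails for every $\tau=(\tau_0,\sigma_1,\dots,\sigma_j)$ with $j<t$. Summing successively gives
$$\sum_{\sigma_1,\dots,\sigma_t}e^{-h_F(\tau_0,\sigma_1,\dots,\sigma_t)}>e^{t\zeta M-h_F(\tau_0)}.$$
Once $q\ge k9^t$, the left side is at most $\Psi(F)\le e^{CM}$. Also $h_F(\tau_0)\le2M\log(2\Delta k^\Delta)$. This is a contradiction for a large constant $t$. □

### 4.4 Adding Wires

For a configuration $s$, let $u(s)$ be the vector with coordinates $\mathbf 1[s_v=\omega]-P_v(\omega)$, indexed by nodes $v$ and state vectors $\omega$. A proper wiring $F$ is *$\delta$-good* if there is a law $\mu$ on configurations respected by $F$ such that
$$\max_s\mu(s)\le e^{-\Phi(F)+\delta M},\qquad \mathbb E_{(s,s')\sim\mu\otimes\mu}\,|\langle u(s),u(s')\rangle|\le\delta M.$$

The empty wiring is $\delta$-good for large $M$. Take $\bigotimes_vP_v$ and condition on $\prod_vP_v(s_v)\le e^{-\Phi(\emptyset)+\delta M/2}$. Both requirements follow from Chebyshev's inequality.

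Since $\langle u,u\rangle\le4M$, the matrix $\mathbb E_\mu uu^\top$ has squared Frobenius norm $\mathbb E\langle u(s),u(s')\rangle^2\le4\delta M^2$. Consequently, for every fixed set $W$ of coordinates,
$$\mathbb E_\mu|\langle u(s),\mathbf 1_W\rangle|=O(\delta^{1/4}M).\tag{6}$$

A *frame* for $F$ consists of disjoint sets $A_c$ of free seats and disjoint sets $B_c$ of free slots, with $|A_c|=|B_c|=n_c$ and $A_c\cup B_c$ monochromatic. A *filling* is a union of bijections $A_c\to B_c$. A labeling is *balanced* if each label occurs equally often on $A_c$ and $B_c$, for every $c$. A random filling $T$ is *$\zeta$-uniform* if every balanced $\sigma$ with at most nine values satisfies
$$\Pr[T\text{ respects }\sigma]=\exp\Big(-\sum_cn_cH(\sigma|_{A_c})\pm\zeta M\Big).$$

**Lemma 4.4.** *For every $\delta'>0$ there is $\zeta>0$ such that for all $C,k$ there is $\delta>0$ with the following property, for large $M$. Let $F$ be $\delta$-good with $\Psi(F)\le e^{CM}$. Let $T$ be a $\zeta$-uniform filling of a frame with at most $k$ pairs. Then $F\cup T$ is $\delta'$-good with probability at least $e^{-\delta'M}$.*

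*Proof.* Let $\zeta_1$ be given by Lemma 4.2 for $\varepsilon=\delta'/4$. Here $o(M)$ refers to letting first $M\to\infty$ and then $\zeta\to0$, with bounds independent of $C$ and $k$.

Let $\tau_0$ record each port's color, whether it is wired, and the index $c$ of the frame set containing it, if any. Refine $\tau_0$ to $\tau$ by Lemma 4.3. Nodes of the same $\tau$-type have the same law $P_v$.

*Preparing the law.* The number of types is bounded independently of $\delta$. So by (6), for small $\delta$, with $\mu$-probability at least $1/2$,
$$\sum_{\text{types }U}\ \sum_\omega\Big|\sum_{v\in U}\big(\mathbf 1[s_v=\omega]-P_v(\omega)\big)\Big|\le\zeta M.\tag{7}$$
Condition on this event. Whether a port lies in $A_c$ or $B_c$ is determined by its position and the type of its node. So the state counts on these sets differ from $n_cp_c$ by $O(\zeta M)$ in total. Change $O(\zeta M)$ states in $\bigcup_cA_c$ to make $s$ balanced.

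This change is at most $e^{o(M)}$-to-one and touches only free ports. The resulting law $\mu'$ therefore has atoms at most $e^{-\Phi(F)+o(M)}$. Its configurations are respected by $F$, and satisfy (7) with $O(\zeta M)$ on the right.

*First moment.* Let $\lambda=\sum_cn_cH(p_c)$, so that $\Phi(F\cup T)=\Phi(F)-\lambda$. Let $\mathcal Z$ be the $\mu'$-mass of the configurations respected by $T$. Uniformity gives $\mathbb E\mathcal Z\ge e^{-\lambda-o(M)}$.

*Second moment.* Let $\sigma=(s,s')$ be a pair from the support of $\mu'$. We may assume that it is balanced, since otherwise no filling respects it. Let $R_v$ be the empirical law of $\sigma$ over the nodes of the same type as $v$.

Apply Lemma 4.2 to the union of $F$ with any filling. Classify old wires by their $\tau$-label and new wires by $c$. The seat and slot averages of a class are the empirical laws of $\sigma$ on its seats and on its slots, so they agree. We have
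$$\operatorname{gap}(\sigma)=2\Phi(F)-2\lambda-\big(h_F(\tau,\sigma)-h_F(\tau)\big)+\sum_cn_cH(\sigma|_{A_c}).$$
Therefore
$$\mu'(s)\mu'(s')\Pr[T\text{ respects }\sigma]\le e^{-2\lambda-\operatorname{gap}(\sigma)+o(M)}\;e^{h_F(\tau)-h_F(\tau,\sigma)}.\tag{8}$$
Lemma 4.2 gives $\operatorname{gap}(\sigma)\ge-o(M)$. Summing (8) and using (5) yields $\mathbb E\mathcal Z^2\le e^{-2\lambda+o(M)}$.

Call $\sigma$ *correlated* if $|\langle u(s),u(s')\rangle|>\delta'M/2$. The contribution of node $v$ to this inner product is bounded by $2$ in absolute value, and has mean zero under $P_v\otimes P_v$. Hence
$$|\langle u(s),u(s')\rangle|\le2\sum_v\|R_v-P_v\otimes P_v\|.$$
By Lemma 4.2, correlated pairs have gap above $\zeta_1M$. Let $\mathcal Z'$ be the $\mu'\otimes\mu'$-mass of the correlated pairs respected by $T$. Then (8) gives $\mathbb E\mathcal Z'\le e^{-2\lambda-\zeta_1M+o(M)}$.

By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-o(M)}$ we have both $\mathcal Z\ge e^{-\lambda-o(M)}$ and $\mathcal Z'\le e^{-2\lambda-\zeta_1M/2}$. For such $T$, condition $\mu'$ on being respected by $T$. The atoms are at most $e^{-\Phi(F\cup T)+o(M)}$, and correlated pairs have exponentially small probability. For small $\zeta$, this shows that $F\cup T$ is $\delta'$-good. □

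Next we replace fillings by independent draws. A pair of a seat and a slot is *open* if both are free in $F$ and have the same color. The symbol $\bot$ stands for adding no wire.

**Lemma 4.5.** *Let $\Lambda\ge2$, $0<\gamma\le1/(4\Lambda)$ and $r=\lfloor\gamma M\rfloor$. For all $C,\delta'>0$ there is $\delta>0$ such that the following holds for large $M$. Let $F$ be $\delta$-good with $\Psi(F)\le e^{CM}$. Let $g$ be a law on the open pairs and $\bot$, with $g(\bot)\ge1/\Lambda$ and $1/\Lambda\le M^2g(e)\le\Lambda$ for all open $e$. Then, with probability at least $e^{-5\Lambda\gamma r}$, the pairs among $r$ independent draws from $g$ are disjoint and form a wiring $T$ such that $F\cup T$ is $\delta'$-good and $\Psi(F\cup T)\le e^{(C+3)M}$.*

*Proof.* We may assume that $\delta'$ is much smaller than $\Lambda\gamma^2$. Put $w=M^2g$ on open pairs and $w=0$ elsewhere. Apply Theorem 2.3 with a small $\rho$, starting from the partition by color and by being free. Here $o(\cdot)$ refers to letting first $M\to\infty$ and then $\rho\to0$.

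For each regular pair of cells $c=(X_c,Y_c)$ that consists of open pairs, let $d_c$ be its mean entry and put $n_c=\lfloor r\,g(X_c\times Y_c)\rfloor$. Let $n_\bot=r-\sum_cn_c$. Consider the frames with $A_c\subseteq X_c$ and $B_c\subseteq Y_c$ of size $n_c$. They use at most a $\Lambda\gamma$ fraction of each cell, so their number is at least
$$(1-\Lambda\gamma)^{2r}\prod_c\frac{(|X_c||Y_c|)^{n_c}}{(n_c!)^2}.$$
By Section 2.3, in at least half of them every pair $(A_c,B_c)$ is $(\rho',d_c)$-regular, where $\rho'=o(1)$.

Fix such a frame, and weight a matching by the product of its entries of $w$. For subsets of $A_c$ and $B_c$ of equal size $t$, the perfect matchings between them have total weight
$$d_c^{\,t}\,t!\,e^{\pm o(n_c)}.\tag{9}$$
To see this, list the $t$ pairs in order. When $j$ ports remain on each side, the choices for the next pair have total weight $d_cj^2\pm\rho'n_c^2$. This is $d_cj^2(1\pm\Lambda\sqrt{\rho'})$ if $j\ge\rho'^{1/4}n_c$, and it is always within a factor $\Lambda^2$ of $d_cj^2$. Multiplying over $j$ and dividing by $t!$ gives (9).

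Apply (9) to each label of a balanced labeling and to the whole pair. By Stirling's formula, a filling chosen in proportion to its weight is $\zeta$-uniform for small $\rho$. So Lemma 4.4 applies, with the constants chosen in the order $\delta',\zeta,\rho,\delta$.

The draws produce a given filling $T$ with probability $\frac{r!}{n_\bot!}g(\bot)^{n_\bot}\prod_{e\in T}g(e)$. Distinct frames have distinct fillings. Hence the probability of obtaining a $\delta'$-good extension is at least
$$(1-\Lambda\gamma)^{2r}e^{-\delta'M-o(M)}\cdot\frac{r!}{n_\bot!\prod_cn_c!}\,g(\bot)^{n_\bot}\prod_cg(X_c\times Y_c)^{n_c}.$$
The expression after the dot is a multinomial probability. It is $e^{-o(M)}$, because $n_c/r\le g(X_c\times Y_c)$ and $n_\bot/r\le(1+o(1))g(\bot)$. The whole bound is thus at least $e^{-4\Lambda\gamma r}\ge e^{-M}$.

Finally, there are at most $M^{2t}/t!$ wirings $T$ of size $t$ on the free ports, and the average of $\Psi(F\cup T)$ over them is $\Psi(F)$. Each is drawn with probability at most $\frac{r!}{(r-t)!}(\Lambda/M^2)^t$. So the expectation of $\Psi(F\cup T)$, restricted to disjoint draws, is at most $(1+\Lambda)^r\Psi(F)\le e^M\Psi(F)$. By Markov's inequality, imposing the bound on $\Psi$ removes probability at most $e^{-2M}$. □

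### 4.5 Proof of Theorem 4.1

Suppose that more than $e^{-CM}M!$ proper full wirings are not $\varepsilon$-solvable. We find one of them that nearly coincides with a good wiring, and this gives a contradiction.

*Revealing the wires.* Let $G$ be uniform among these wirings, and list its wires $E_1,\dots,E_M$ in uniformly random order. For $0\le t<M$, put
$$\kappa_t=2\log M-H(E_{t+1}\mid E_1,\dots,E_t).$$
These numbers are nonnegative, and they are nondecreasing by exchangeability. The whole list has entropy at least $2\log M!-CM$, so $\sum_t\kappa_t\le(C+2)M$. We may assume $\varepsilon<1$, and we set $\nu=\varepsilon/6$. Then $\kappa_t\le\kappa:=(C+2)/\nu$ for $t\le(1-\nu)M$.

Choose $\Lambda\ge2$ large, and then $\gamma<\min(\nu,1/(4\Lambda))$ small, so that
$$\sqrt{\gamma\kappa}+\frac{\kappa+1}{\log\Lambda}+\frac3\Lambda+\sqrt{5\Lambda\gamma}\le\nu.\tag{10}$$
Put $r=\lfloor\gamma M\rfloor$ and $k=\lfloor(1-\nu)/\gamma\rfloor$. For $0\le j<k$, *block $j$* is $(E_{jr+1},\dots,E_{(j+1)r})$. Given the earlier blocks, all its entries have the same law $f_j$. By the chain rule,
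$$\mathbb E\,\mathrm{KL}\big(\text{conditional law of block }j\,\big\|\,f_j^{\otimes r}\big)=\sum_{t=jr}^{(j+1)r-1}(\kappa_t-\kappa_{jr})\le rb_j,$$
where $b_j=\kappa_{(j+1)r}-\kappa_{jr}$. Note that $\sum_jb_j\le\kappa$.

The expected relative entropy of $f_j$ from the uniform law on all $M^2$ pairs is $\kappa_{jr}\le\kappa$. Since $z\log z\ge-1$, the pairs with $f_j(e)>\Lambda/M^2$ have expected $f_j$-mass at most $(\kappa+1)/\log\Lambda$.

*Building a good wiring.* Choose $\delta_k$ small in terms of $\varepsilon$. Then choose $\delta_{k-1},\dots,\delta_0$ by Lemma 4.5, with $1+3j$ as its constant $C$ at step $j$. We construct wirings $\emptyset=F_0\subseteq\dots\subseteq F_k$ such that $F_j$ is $\delta_j$-good and $\Psi(F_j)\le e^{(1+3j)M}$. Each $F_j$ is generated from the first $j$ blocks and fresh randomness. Conditioning on it therefore does not alter the conditional laws above.

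Given $F_j$, define on its open pairs
$$g_j(e)=\Big(1-\frac2\Lambda\Big)\min\Big(f_j(e),\frac\Lambda{M^2}\Big)+\frac1{\Lambda M^2},$$
and put the remaining mass on $\bot$. This law meets the hypotheses of Lemma 4.5. To *mask* a pair means to replace it by $\bot$ if it is not open. Conditionally on the past, couple the following four sequences in turn:

1. the masked block $j$;
2. $r$ masked independent draws from $f_j$;
3. $r$ independent draws from $g_j$;
4. $r$ draws from $g_j$, conditioned on the event of Lemma 4.5.

Use Theorem 2.2 for the first and last links, and coordinatewise optimal couplings for the middle one. The expected Hamming distances of the three links are at most
$$r\sqrt{b_j},\qquad r\Big(\frac{\kappa+1}{\log\Lambda}+\frac3\Lambda\Big),\qquad r\sqrt{5\Lambda\gamma}.$$
Obtain $F_{j+1}$ by adding the pairs of sequence 4 to $F_j$. By Lemma 4.5, it has the required properties.

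*Conclusion.* Let $D$ count the positions, over all blocks, at which sequences 1 and 4 differ. By Cauchy–Schwarz and (10), $\mathbb ED\le\nu M$. Fix an outcome with $D\le\nu M$.

The wires of $G$ are disjoint and join equal colors. So a wire of $G$ is masked only if it shares a port with a wire added at one of these $D$ positions. There are at most $2D$ such wires. Hence
$$|G\setminus F_k|\le3D+(M-kr)\le6\nu M=\varepsilon M.$$

Draw a configuration from the law witnessing that $F_k$ is $\delta_k$-good. It breaks at most $\varepsilon M$ wires of $G$. Apply (6) to the illegal state vectors, and to the vectors $(1,\dots,1)$ at coalitions. For small $\delta_k$, some such configuration has at most $\varepsilon M$ illegal nodes and at most $(2\eta+\varepsilon)M$ coalitions in state $(1,\dots,1)$. So $G$ is $\varepsilon$-solvable, a contradiction. □

## 5 Conclusions and Future Work

In a large sparse random system, the kind of obstruction used in [18] is the only one that matters. Long feedback loops cannot force a constant blocking probability, however the preferences and the distribution are chosen. Linearly many ordinal samples suffice to come within any fixed error of the worst-case optimum.

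The result has three limitations. First, $L$ and $\varepsilon$ are fixed as $n$ grows, and our use of the regularity lemma gives no practical rate. Second, the learner takes exponential time. Proposition 3.4 suggests that this is hard to avoid in general, and it would be useful to know which preferences allow efficient rounding. Third, the proof needs randomness of the system. We do not know whether large girth alone suffices, or whether a similar theorem holds for the small connected coalitions of a random interaction graph.
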